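\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\E}{\mathop{\mathrm{E}}\nolimits}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sgn}{\mathop{\mathrm{sign}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Multi-Battle Contests with Moderate Budgets:\\
The Winning Probability and the Price of Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with fixed budgets compete in $T$ successive auctions whose values are announced one at a time.
The second player sees each bid of the first before answering, and whoever collects more value wins.
Cheng, Chen and Hon showed that, with values in $\{0,1\}$ and $T\to\infty$, winning on every value sequence takes
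a budget ratio of $3$ in first-price auctions and $4$ in all-pay auctions.
They asked how to win on as many sequences as possible with a smaller budget.

We solve this problem asymptotically, for i.i.d.\ values with any non-constant, finitely supported distribution
and for every all-pay ratio $\alpha\in[0,1]$.
Write the budget ratio as $1+\alpha+2\kappa x/T$, where $\kappa$ is an explicit constant of the distribution.
Against an opponent who knows all values in advance, the best pure strategy wins with probability
$\Phi((x-\ln T)/\sqrt{\ln T})+o(1)$, where $\Phi$ is the standard normal distribution function.
Against an opponent without foresight, the probability is $\Phi(x/\sqrt{\ln T})+o(1)$.
Foresight thus shifts the curve by $\ln T$ and leaves its shape unchanged.
For first-price auctions with values in $\{0,1\}$ and any fixed ratio strictly between $1$ and $3$,
we also show that only polynomially many of the $2^T$ sequences need be lost, and we find the exact exponent.
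\end{abstract}

\section{Introduction}
Patent races, election campaigns and sports series are decided by many battles fought in sequence
\cite{HV,KK}. When the contestants have fixed budgets, whatever is spent on one battle is missing in the later ones.
Pacing is especially difficult when nobody can say how much the later battles will be worth.

Cheng, Chen and Hon \cite{CCH} measured this difficulty by the \emph{optimal budget ratio}, the least ratio of budgets
with which player $P_1$ is sure to beat an omnipotent player $P_2$.
If every battle has value $1$, the ratio is $1$ for first-price auctions and tends to $2$ for all-pay auctions.
If each value may be $0$ or $1$, the limits rise to $3$ and $4$.
Few contestants are that much richer than their rivals, and the first question left open in \cite{CCH} concerns
\emph{moderate} budgets. Call a sequence of values a \emph{situation}.
When $P_1$ cannot win in all situations, in how many can she win, and how should she bid?

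The dynamic programs of \cite{CCH} do not answer this. Player $P_1$ must now choose which situations to give up,
while $P_2$ knows the true situation and can use her own bids to mislead $P_1$ about it.
In this paper we determine the answer for long contests.

Section~2 sets up the model. Section~3 treats the omnipotent opponent and Section~4 the opponent without foresight.
Section~5 counts the lost situations at a fixed budget ratio, and Section~6 concludes.

\subsubsection*{Our Results.}
Let the values be i.i.d.\ on a finite set, with mean $\mu$ and variance $\sigma^2>0$.
The loser of an auction pays the fraction $\alpha$ of her bid, so $\alpha=0$ is first-price and $\alpha=1$ is all-pay.
As in \cite{CCH}, $P_1$ uses a pure strategy and $P_2$ sees each bid before answering it. Write the budget ratio as
\begin{equation}\label{eq:ratio}
 \rho=1+\alpha+\frac{2\kappa x}{T},\qquad \kappa=\frac{\sigma\sqrt{\mu^2+\sigma^2}}{\mu^2}.
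\end{equation}
Our main result (Theorem~\ref{thm:main}) is that, when $P_2$ knows the situation, the optimal winning probability of $P_1$ is
\[
 \Phi\Big(\frac{x-\ln T}{\sqrt{\ln T}}\Big)+o(1),
\]
uniformly in $x$. For the counting problem of \cite{CCH} we have $\kappa=\sqrt2$.
So in first-price auctions, the fraction of winning situations climbs from nearly $0$ to nearly $1$ around the ratio
$1+2\sqrt2\,\ln T/T$, although winning all of them takes a ratio close to $3$.
The strategy that achieves this maintains one estimate of the remaining value and uses $O(1)$ arithmetic operations per turn.
The proof also shows which situations to give up: those in which an explicit quadratic statistic $H_T$ is large.

Next, suppose that $P_2$ learns each value at the same time as $P_1$. The optimal winning probability is then
$\Phi(x/\sqrt{\ln T})+o(1)$ (Theorem~\ref{thm:online}).
Hence, at every fixed confidence level, the opponent's foresight costs $P_1$ an extra $(2\kappa+o(1))\ln T/T$ in budget ratio.
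In both cases the transition has width of order $\sqrt{\ln T}/T$.
This is much narrower than the relative fluctuation $1/\sqrt T$ of the total value.

Finally, consider first-price auctions with value set $\{0,1\}$ and a fixed ratio $\rho\in(1,3)$.
The least number of lost situations is $\Theta(T^{2k-1})$ for an explicit integer $k=k(\rho)$ (Theorem~\ref{thm:fixed}).
It is $\Theta(T)$ for $12/5\le\rho<3$, it is $\Theta(T^3)$ for $49/23\le\rho<12/5$, and so on.

\subsubsection*{Related Work.}
The model and the question are from \cite{CCH}, and we know of no earlier answer to the question.
Klumpp, Konrad and Solomon \cite{KKS} study majoritarian contests with fixed budgets in which the battles have equal value
and are decided by a contest success function.
First-price contests are instances of the poorman bidding games of Lazarus et al.\ \cite{LLPSU}.
Avni, Henzinger and Ibsen-Jensen \cite{AHI} relate mean-payoff poorman games to games in which a coin, biased by the budget shares,
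decides each turn. Such a coin is also the baseline for our strategy of $P_2$.
Sure-winning thresholds for all-pay bidding are studied in \cite{AIT}.
Avni et al.\ \cite{AKMNS} give algorithms for the trade-off between budget and winning probability in bidding games with chance moves,
where bids are paid to the opponent. These works do not give limit laws for long contests with random values.

Several of our ideas come from the theory of insider trading.
Moving a price linearly in response to an informed opponent goes back to Kyle \cite{Kyle}.
De Meyer and Moussa Saley \cite{DM} analyze a zero-sum repeated auction in which the informed player randomizes so as to release her information gradually.
Trading just ahead of public news is studied by Foucault, Hombert and Ro\c{s}u \cite{FHR}.
These papers concern expected profit. Here $P_1$ needs a guarantee against all bids of $P_2$, on a set of situations that she chooses.
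For this we use a potential argument in the style of online gradient descent \cite{Zin},
and a strategy of $P_2$ that works after conditioning on any set of situations whose probability is bounded away from zero.

\section{Preliminaries}

\subsection{The Game Model}
Players $P_1$ and $P_2$ start with budgets $\rho$ and $1$. We number the turns by countdown, so turn $T$ is played first and turn $1$ last.
In turn $n$, a value $\pi_n$ is announced, $P_1$ bids, and then $P_2$ bids. No bid may exceed the bidder's remaining budget.
The higher bidder collects $\pi_n$ and pays her bid, and the other player pays $\alpha$ times her own bid.
The player with the larger total wins the contest. All ties go to $P_1$.

The values are i.i.d.\ with a fixed non-constant distribution on a finite set, scaled to lie in $[0,1]$. We put
\[
 \mu=\E\pi_n,\quad \sigma^2=\mathrm{Var}\,\pi_n,\quad s^2=\E\pi_n^2,\quad
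 \beta=\frac{\sigma}{s},\quad \omega=\frac{\sigma s}{\mu}=\kappa\mu,\quad \Lambda=\ln T .
\]
Let $R_n=\pi_1+\dots+\pi_n$ be the value that remains before turn $n$. Let $\xi_n=\pi_n-\mu$ and $X_n=R_n-n\mu$.
Constants in $O(\cdot)$ may depend on the distribution, $\|\cdot\|$ is the $L^2$ norm, and $T$ is assumed large.

\subsection{Problem Definition}
A strategy of $P_1$ determines each bid from the values announced so far and the earlier bids.
A situation $(\pi_T,\dots,\pi_1)$ is \emph{safe} for the strategy if $P_1$ wins in it against all legal bids of $P_2$, and \emph{lost} otherwise.
We study two quantities.
\begin{itemize}
\item $W_T(\rho)$ is the maximum, over strategies of $P_1$, of the probability that the situation is safe.
This is her winning probability against an opponent who knows the situation.
For the uniform distribution on $\{0,1\}$, the number $2^TW_T(\rho)$ is the one asked for in \cite{CCH}.
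\item $V_T(\rho)$ is the largest winning probability that $P_1$ can guarantee against opponents \emph{without foresight},
whose bids do not depend on unannounced values.
\end{itemize}
Both are nondecreasing in $\rho$.

\subsection{The Posted-Price Game}
We first remove the parameter $\alpha$. In the \emph{posted-price game} the players have budgets $a$ and $b$.
After the value is announced, $P_1$ posts a price $r\in[0,a]$. Then $P_2$ either buys the object for $r$, which requires $r\le b$,
or declines, in which case $P_1$ buys it for $r$. The \emph{lead} is the total value of $P_1$ minus that of $P_2$.

\begin{lemma}\label{lem:reduce}
Let $\rho>\alpha$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Every posted-price strategy of $P_1$ for budgets $(\rho-\alpha,1)$ yields a contest strategy,
each of whose plays translates into a play of the given strategy with the same final lead.
\item[(ii)] Every contest strategy of $P_1$ yields a posted-price strategy for budgets $(\rho-\alpha(1-\epsilon),1-\epsilon)$,
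each of whose plays translates into a play of the given strategy with final lead larger by at most $2$.
\end{enumerate}
Neither translation uses unannounced values.
\end{lemma}
\begin{proof}
In both translations, the contest budget of $P_1$ equals $a+\alpha b$.
This is preserved when $P_1$ wins a turn at price $r$, as both sides drop by $r$, and when she loses it, as both drop by $\alpha r$.

(i) $P_1$ bids the posted price, and treats being outbid as a purchase by $P_2$.
The contest budget of $P_2$ is always at most $b$, so that purchase is legal.

(ii) Let $P_2$ bid $0$ to decline and $r+\epsilon/T$ to buy; her reserve $\epsilon$ covers the increments.
$P_1$ posts her contest bid as long as it is at most $a$. If in some turn $n$ it exceeds $a$, she posts $0$ from that turn on.
In the contest, $P_2$ concedes turn $n$, after which the budget of $P_1$ is below $\alpha b$.
Then $P_2$ can outbid every later bid $r$, and the inequality persists when $b$ is reduced by $r$.
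So from turn $n$ on, the lead changes by $\pi_n-R_{n-1}$ in the contest and by at least $-\pi_n-R_{n-1}$ in the posted-price game.
\end{proof}

Let $L_n$ be the lead and $\delta_n=(a-b)/(a+b)$ the \emph{balance} before turn $n$. Thus $L_T=0$, and $L_0$ is the final lead.
Take $\rho$ as in \eqref{eq:ratio} with $x=O(\Lambda)$, and $\epsilon=T^{-2}$. Then in both parts of Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:start}
 \mu T\delta_T=\omega x+o(1).
\end{equation}
Sections~3 and~4 therefore work in the posted-price game under \eqref{eq:start}.
It suffices to prove the positive results for the goal $L_0\ge0$ and the negative results for the goal $L_0\ge-2$.

We describe a price $r<a+b$ by its \emph{step} $y_n=r/(a+b-r)$.
Put $\eta_n=1$ if $P_1$ gets the object and $\eta_n=-1$ otherwise, and let $g_n=\eta_n-\delta_n$. Define the \emph{projected lead}
\[
 M_n=L_n+\delta_nR_n .
\]
It is the final lead that results if the remaining value is shared in proportion to the budgets.

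\begin{lemma}\label{lem:step}
We have
\begin{equation}\label{eq:step}
 \delta_{n-1}=\delta_n-y_ng_n,\qquad M_{n-1}-M_n=g_n\,(\pi_n-y_nR_{n-1}).
\end{equation}
$P_1$ can afford the price if and only if $\delta_n-y_n(1-\delta_n)\ge-1$, and $P_2$ can afford it if and only if $\delta_n+y_n(1+\delta_n)\le1$.
\end{lemma}
\begin{proof}
The new balance is $(a-b-\eta_nr)/(a+b-r)=\delta_n(1+y_n)-\eta_ny_n$.
This gives the first identity, and shows that the two conditions mean $r\le a$ and $r\le b$.
The second identity follows from $L_{n-1}=L_n+\pi_n\eta_n$ and $R_n=\pi_n+R_{n-1}$.
\end{proof}

\begin{lemma}\label{lem:share}
From any position before turn $n$ with $a+b>0$, a player $P_2$ who knows the situation can force $L_0\le M_n+2$.
\end{lemma}
\begin{proof}
Assume $R_n>0$, and let $c=(a+b)/R_n$. Let $P_2$ buy whenever the price is below $c$ times the value and she can afford it.
If she can always afford it, then $P_1$ collects at most $a/c$.
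Otherwise $P_2$ has spent more than $b-c$, and so has collected more than $b/c-1$.
In both cases $P_1$ collects at most $a/c+1$, and the lead grows by at most $2(a/c+1)-R_n=\delta_nR_n+2$.
\end{proof}

\subsection{The Difficulty of a Situation}
Call a situation \emph{$m$-typical} if $|X_n|\le n^{2/3}$ for all $n\ge m$.
By Hoeffding's inequality this fails with probability at most $\sum_{n\ge m}2\exp(-2n^{1/3})$, which tends to $0$ as $m\to\infty$.
The \emph{difficulty} of the last $N$ values is
\[
 H_N=\frac1{\sigma^2}\sum_{n=1}^N\frac{\xi_nX_n}{n}.
\]

\begin{lemma}\label{lem:H}
As $N\to\infty$, $(H_N-\ln N)/\sqrt{\ln N}$ converges in law to a standard normal variable. Also, for any real weights $w_n$,
\begin{equation}\label{eq:weights}
 \Big\|\sum_n w_n\xi_nX_n\Big\|\le\sum_n|w_n|+\Big(\sum_n nw_n^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\xi_nX_n=\xi_n^2+\xi_nX_{n-1}$. In increasing order of $n$, the terms $\xi_nX_{n-1}$ are martingale differences with variance at most $n$.
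This gives \eqref{eq:weights}.

The sum $\sigma^{-2}\sum\xi_n^2/n$ has mean $\ln N+O(1)$ and variance $O(1)$.
The martingale $\sigma^{-2}\sum\xi_nX_{n-1}/n$ has total conditional variance $\sigma^{-2}\sum X_{n-1}^2/n^2$.
This has mean $\ln N+O(1)$ and variance $O(\ln N)$, because $\mathrm{Cov}(X_i^2,X_j^2)=\mathrm{Var}(X_i^2)=O(i^2)$ for $i\le j$.
The fourth moments of the increments are $O(n^{-2})$, so Lyapunov's condition holds.
The martingale central limit theorem \cite[Corollary~3.1]{HH} completes the proof.
\end{proof}

\section{Finding the Winning Probability: Omnipotent Opponent}
We show that making a situation safe costs $P_1$ about $\omega H_T$ in projected lead.
She can achieve this on almost all situations at once. She cannot do noticeably better on any set of situations of non-vanishing probability.

\subsection{Analysis for Player $P_1$}
By \eqref{eq:step}, the step $\pi_n/R_{n-1}$ would keep the projected lead constant.
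Since $P_1$ does not know $R_{n-1}$, she estimates it.
She raises the estimate when $P_2$ declines, lowers it when $P_2$ buys, and lets it drift slowly back to the mean.

\subsubsection*{The Tracking Strategy.}
Fix a large constant $m$, and suppose that $N$ turns remain. The strategy keeps an estimate $u_n$ of $X_n$, starting with $u_N=0$.
In turn $n>m$ it does the following.
\begin{enumerate}
\item Use the step $y_n=\pi_n/G_n$, where $G_n=n\mu+u_n-\pi_n-\beta\pi_n\delta_n$.
\item After the answer of $P_2$, let $u_{n-1}$ be the point of $[-(n-1)^{2/3},(n-1)^{2/3}]$ nearest to
\[
 u_n-\xi_n+h_ng_n-u_n/n,\qquad\text{where } h_n=\beta\mu ny_n .
\]
\end{enumerate}
In the last $m$ turns $P_1$ posts $0$. She also posts $0$ from the first turn, if any, in which she cannot afford the prescribed step.
Since $|u_n|\le n^{2/3}$, for large $m$ we have $G_n>0$ and $h_n=\beta\pi_n+O(n^{-1/3})$.

\begin{proposition}\label{prop:track}
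For every $\epsilon>0$ there are $m$ and $C$ with the following property.
For every $N$ there is a set of sequences $(\pi_N,\dots,\pi_1)$ of probability at least $1-\epsilon$ on which the tracking strategy,
started from any position with $a+b>0$, guarantees
\[
 L_0\ge M_N-\omega H_N-C
\]
against all answers of $P_2$.
\end{proposition}
\begin{proof}
Choose $m$ so that the sequence is $m$-typical with probability at least $1-\epsilon/2$, and consider such a sequence.
We may assume $N>m$, by increasing $C$. Let $e_n=u_n-X_n$ be the error of the estimate.
Fix a turn $n>m$ in which the step is used, and omit the index $n$.

The interval in rule~2 contains $X_{n-1}$, so $|e_{n-1}|\le|e+hg-u/n|$.
Since $\eta^2=1$, we have $g^2=1-\delta^2-2\delta g$. Therefore
\begin{align*}
 e_{n-1}^2&\le e^2+2hg(e-h\delta)+h^2(1-\delta^2)-2eu/n+O(n^{-1/3})\\
 &\le e^2+2hg(e-\beta\pi\delta)+\beta^2\pi^2-2eu/n+O(n^{-1/3}).
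\end{align*}
Now $e-\beta\pi\delta=G-R_{n-1}$, so \eqref{eq:step} gives $hg(e-\beta\pi\delta)=\beta\mu n(M_{n-1}-M_n)$.
Also $e^2-2eu=X_n^2-u^2\le X_n^2$, and $X_n^2/n^2=X_n^2/(n(n+1))+O(n^{-5/3})$. Dividing by $n$, we obtain
\[
 2\beta\mu\,(M_n-M_{n-1})\le\frac{e_n^2}{n+1}-\frac{e_{n-1}^2}{n}+\frac{X_n^2}{n(n+1)}+\frac{\beta^2\pi_n^2}{n}+O(n^{-4/3}).
\]
Sum this over $k<n\le N$. The first two terms telescope, and $e_N=-X_N$.
The next two are nonnegative, so we may extend their sums to all $n\le N$. Summation by parts gives
\[
 \frac{X_N^2}{N+1}+\sum_{n=1}^N\frac{X_n^2}{n(n+1)}=\sum_{n=1}^N\frac{X_n^2-X_{n-1}^2}{n}=2\sigma^2H_N-\sum_{n=1}^N\frac{\xi_n^2}{n}.
\]
Hence
\[
 2\beta\mu\,(M_N-M_k)\le2\sigma^2H_N+\sum_{n=1}^N\frac{\beta^2\pi_n^2-\xi_n^2}{n}+O(1).
\]
The last sum depends only on the values, and has mean $0$ and variance $O(1)$.
So it is bounded by a constant outside a set of probability $\epsilon/2$.
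As $\sigma^2/(\beta\mu)=\omega$, on the remaining sequences we have
\begin{equation}\label{eq:invariant}
 M_k\ge M_N-\omega H_N-C'
\end{equation}
for as long as the prescribed steps are used.

If they are used in all turns $n>m$, then $L_0\ge L_m-R_m\ge M_m-2m$, and we are done.
Suppose instead that $P_1$ cannot afford the step in turn $n$.
The computation above is algebraic, so \eqref{eq:invariant} still holds for $k=n-1$ with the hypothetical outcome $\eta_n=1$.
That outcome has $\delta_{n-1}<-1$, and so $M_{n-1}\le L_n+\pi_n-R_{n-1}$.
The true final lead is at least $L_n-\pi_n-R_{n-1}\ge M_{n-1}-2$. The proposition follows.
\end{proof}

\subsection{Analysis for Player $P_2$}
Put
\[
 \theta=\Lambda^{-12},\qquad N_*=\lceil\exp(\Lambda^{1/4})\rceil .
\]
Note that $N_*$ grows faster than every power of $\Lambda$.
Fix $p>0$ and a set $B$ of $N_*$-typical situations with probability at least $p$.
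\emph{Throughout this subsection the situation is drawn conditionally on $B$}, and constants may depend on $p$.
The conditioning multiplies the expectation of a nonnegative function by at most $1/p$. In particular, $\E X_n^2=O(n)$.

The answers of $P_2$ will follow random signs that look like fair coins to $P_1$, but that anticipate the values of the near future.

\subsubsection*{Blocks and Signs.}
Let $n_0=T$, $\ell_k=\lceil\theta n_{k-1}\rceil$ and $n_k=n_{k-1}-\ell_k$, up to the last index $K$ with $n_K\ge N_*$.
Then $n_K\le2N_*$ and $K=\Theta(\Lambda/\theta)$.
For $k\le K$, \emph{block} $k$ consists of the turns $n_k<n\le n_{k-1}$. Block $K+1$ consists of the last $\ell_{K+1}=n_K$ turns.
Let $\F_k$ be the $\sigma$-field generated by the values in blocks $1,\dots,k$.
Let $Y_k$ be the sum of $\xi_n$ over block $k$, and put $\bar Y_k=\E[Y_k\mid\F_{k-1}]$.

Consider the law of the values of block $k$ given $\F_{k-1}$, and let $d_k$ be its expected relative entropy with respect to the original product law.
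We use three standard facts \cite[Chapter~4]{BLM}.
By Pinsker's inequality, the expected total variation distance between these two laws is at most $\sqrt{d_k/2}$.
By the chain rule, and by Hoeffding's lemma combined with the variational formula for entropy,
\begin{equation}\label{eq:entropy}
 \sum_{k=1}^{K+1}d_k\le\ln(1/p),\qquad \|\bar Y_k\|^2\le\ell_kd_k/2 .
\end{equation}

For $k<K$ we define signs $\zeta_n=\pm1$ on block $k$. Write $S_k=\sum\pi_n\zeta_n$ for the weighted sum over that block.
Given $\F_k$, couple a uniformly random sign vector with $Y_{k+1}$ so that $(S_k,Y_{k+1})$ is the quantile coupling of the two conditional laws.
Given the whole situation, draw the signs of block $k$ from this coupling conditioned on the actual $Y_{k+1}$, independently for different blocks.
We also draw auxiliary uniform variables $U_n$, independent of everything else.

For a turn $n$ in block $k<K$, let $\G_n$ be generated by $\F_k$ and by all $\zeta_j$ and $U_j$ with $j>n$.
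The signs of blocks before $k$ depend on the situation only through $\F_k$. Hence \emph{$\zeta_n$ is a fair sign given $\G_n$}. Define
\[
 c_n=\E[\zeta_nR_T\mid\G_n].
\]
In the rest of this subsection, unlabeled sums over $k$ run over $1\le k<K$, and sums involving $c_n$ run over the turns of these blocks.

\begin{lemma}\label{lem:c}
We have $c_n=\E[\zeta_nR_{n-1}\mid\G_n]$, $|c_n|\le n^{2/3}$, and $\sum_n\|c_n\|/n=O(\Lambda)$.
\end{lemma}
\begin{proof}
Since $\zeta_n$ is fair, we may subtract any $\G_n$-measurable quantity from $R_T$ in the definition of $c_n$.
So $R_T$ can be replaced by $R_j$ or by $X_j$ for any $j\ge n-1$. Together with typicality, this gives the first two claims.
The variables $\zeta_nc_n$ are orthogonal, and $\E[X_j\zeta_nc_n]=\|c_n\|^2$ for $n\le j$.
Bessel's inequality gives $\sum_{n\le j}\|c_n\|^2\le\E X_j^2=O(j)$.
By Cauchy--Schwarz, each range $j/2<n\le j$ contributes $O(1)$ to $\sum_n\|c_n\|/n$.
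\end{proof}

\begin{lemma}\label{lem:couple}
Let $\Delta_k=\beta S_k-Y_{k+1}$. Then $\sum_k\|\Delta_k\|^2/n_k=O(1/\Lambda)$.
\end{lemma}
\begin{proof}
Let $\tilde S$ and $\tilde Y$ be $\beta S_k$ and $Y_{k+1}$ divided by $\sigma\sqrt{\ell_{k+1}}$. Both have fourth moment $O(1)$.
Given $\F_k$, the variance of $\tilde S$ is $\sum\pi_n^2/(s^2\ell_{k+1})$, with the sum taken over block $k$.
We have $\ell_k/\ell_{k+1}=1+O(\theta)$ and $\ell_{k+1}\ge\theta N_*$.
So by Chebyshev's inequality this variance is $1+O(\theta)$, except with probability $O(\theta)$.
When it is, the Berry--Esseen theorem puts the conditional law of $\tilde S$ within Kolmogorov distance $O(\theta)$ of the standard normal law.
The same bound holds for $\tilde Y$ under the original product law.
Thus the Kolmogorov distance $\gamma_k$ between the two conditional laws satisfies $\E\gamma_k=O(\theta+\sqrt{d_{k+1}})$.

Under the quantile coupling, $\E[\,|\tilde S-\tilde Y|\mid\F_k]$ is the $L^1$ distance between the two distribution functions.
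Splitting that integral at $\pm t$ gives $\E|\tilde S-\tilde Y|\le2t\E\gamma_k+O(1/t)$ for all $t>0$, which is $O(\sqrt{\E\gamma_k})$ for the best $t$.
By H\"older's inequality,
\[
 \E(\tilde S-\tilde Y)^2\le\big(\E|\tilde S-\tilde Y|\big)^{2/3}\big(\E(\tilde S-\tilde Y)^4\big)^{1/3}
 =O\big((\theta+\sqrt{d_{k+1}})^{1/3}\big).
\]
By \eqref{eq:entropy}, the average of $d_{k+1}$ over $k$ is $O(\theta)$.
By concavity, the average of the right side is $O(\theta^{1/6})=O(\Lambda^{-2})$.
Since $\ell_{k+1}/n_k=O(\theta)$ and $K\theta=O(\Lambda)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:gain}
$\displaystyle\sum_n\frac{\E[\pi_nc_n]}{n\mu}=\omega\E H_T+O(\Lambda^{1/4})$.
\end{lemma}
\begin{proof}
We transform the sum in three steps.

\emph{Step 1: from signs to values.}
By Lemma~\ref{lem:c}, replacing $1/n$ by $1/n_k$ on block $k$ changes the sum by $O(\theta\Lambda)$.
The sum of $\E[\pi_nc_n]$ over block $k$ is $\E[S_kR_T]$.
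Let $D_{k+1}=\E[R_T\mid\F_{k+1}]-\E[R_T\mid\F_k]$.
Since $S_k$ depends on the situation only through $\F_{k+1}$, and $\E[S_k\mid\F_k]=0$, we have $\E[S_kR_T]=\E[S_kD_{k+1}]$.
Moreover $\sum_{j\ge k}\|D_{j+1}\|^2\le\E X_{n_k}^2=O(n_k)$.
Grouping the $n_k$ into dyadic ranges gives $\sum_k\|D_{k+1}\|^2/n_k=O(\Lambda)$.
So $\sum_k\E[\Delta_kD_{k+1}]/n_k=O(1)$ by Lemma~\ref{lem:couple} and Cauchy--Schwarz.
Finally, $R_T-X_{n_k}$ is $\F_k$-measurable, so $\E[Y_{k+1}D_{k+1}]=\E[(Y_{k+1}-\bar Y_{k+1})X_{n_k}]$. We conclude that
\begin{equation}\label{eq:blocks}
 \beta\sum_n\frac{\E[\pi_nc_n]}{n}=\sum_k\frac{\E[Y_{k+1}X_{n_k}]}{n_k}-\sum_k\frac{\E[\bar Y_{k+1}X_{n_k}]}{n_k}+O(1).
\end{equation}

\emph{Step 2: the last sum in \eqref{eq:blocks} is $O(1)$.}
For $n$ in block $j\le K+1$, put $\phi_n=\|\bar Y_j\|/\ell_j$, and let $A_n=\phi_1+\dots+\phi_n$.
By \eqref{eq:entropy}, $\sum_{n\le T}\phi_n^2=\sum_{j\le K+1}\|\bar Y_j\|^2/\ell_j=O(1)$.
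Since $X_{n_k}=Y_{k+1}+\dots+Y_{K+1}$,
\[
 \big|\E[\bar Y_{k+1}X_{n_k}]\big|=\Big|\sum_{j=k+1}^{K+1}\E[\bar Y_{k+1}\bar Y_j]\Big|\le\|\bar Y_{k+1}\|\,A_{n_k}.
\]
By Cauchy--Schwarz it suffices to bound $\sum_k\ell_{k+1}(A_{n_k}/n_k)^2$.
We have $\ell_{k+1}\le\ell_k$, and $A_{n_k}/n_k\le2A_n/n$ for all $n$ in block $k$.
So this sum is at most $4\sum_{n\le T}(A_n/n)^2$. By Hardy's inequality, that is at most $16\sum_{n\le T}\phi_n^2=O(1)$.

\emph{Step 3: the remaining sum gives the difficulty.} Expanding the products,
\[
 \sum_k\frac{Y_{k+1}X_{n_k}}{n_k}-\sigma^2H_T=\sum_{n=1}^Tw_n\xi_nX_n+\sum_k\frac1{n_k}\sum_{n_{k+1}<i<j\le n_k}\xi_i\xi_j ,
\]
where $w_n=-1/n$ on blocks $1$ and $K+1$, and $w_n=O(\theta/n)$ elsewhere.
Under the original product law, the first term on the right has norm $O(\theta\Lambda+\ln n_K)=O(\Lambda^{1/4})$ by \eqref{eq:weights}.
The second has norm $O(\sqrt{K\theta^2})=O(1)$, since the products $\xi_i\xi_j$ are orthogonal.
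Conditioning on $B$ costs a constant factor. Dividing \eqref{eq:blocks} by $\beta\mu$ proves the lemma.
\end{proof}

\subsubsection*{Getting the Bound from the Signs.}
Lemma~\ref{lem:gain} gives the gain of $P_2$ when the steps are close to $\pi_n/(n\mu)$.
It remains to show that $P_1$ cannot escape by using other steps.

\begin{proposition}\label{prop:lower}
Suppose that $\delta_T=O(\Lambda/T)$, and that some strategy of $P_1$ guarantees $L_0\ge-2$ in every situation of $B$. Then
$\mu T\delta_T\ge\omega\E H_T-O(\Lambda^{1/4})$, where the expectation is conditional on $B$.
\end{proposition}
\begin{proof}
Call a turn $n>n_{K-1}$ \emph{active} if $|\delta_j|\le\theta$ for all $j\ge n$, and let $I_n$ be the indicator of this event.
In an active turn both budgets are positive, so $y_n$ is defined. Let $f_n=|n\mu y_n-\pi_n|$. Player $P_2$ answers as follows.
\begin{itemize}
\item If $f_n>n^{-1/4}$, the turn is \emph{mispriced}, and $\eta_n=\sgn(n\mu y_n-\pi_n)$.
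\item Otherwise, using $U_n$, she sets $\eta_n=\zeta_n$ with probability $1-|\delta_n|$ and $\eta_n=\sgn\delta_n$ with probability $|\delta_n|$.
\end{itemize}
She buys only when $y_n\le2/(n\mu)$, so these answers are legal by Lemma~\ref{lem:step}.
The quantities $I_n$, $\delta_n$ and $y_n$ are $\G_n$-measurable.

In a mispriced turn, $y_n\le(1+f_n)/(n\mu)=O(f_nn^{-3/4})$. By typicality, $y_n|R_{n-1}-n\mu|=O(f_nn^{-1/12})\le f_n/2$.
So $\pi_n-y_nR_{n-1}$ has sign $-\eta_n$ and size at least $f_n/2$, while $g_n$ has sign $\eta_n$ and size at least $1/2$.
By \eqref{eq:step} and $|c_n|\le n^{2/3}$,
\[
 M_{n-1}-M_n\le-\frac{f_n}4\le-\frac{\pi_nc_n}{n\mu}-\frac{f_n}8 .
\]
In any other active turn, the average of $g_n$ over $U_n$ is $(1-|\delta_n|)\zeta_n$. As $|\delta_n|\le\theta$ and $f_n\le\theta$, we get
\[
 \E[M_{n-1}-M_n\mid\G_n]=-(1-|\delta_n|)\,y_nc_n=-\frac{\pi_nc_n}{n\mu}+O\Big(\frac{\theta|c_n|}{n}\Big).
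\]
By Lemma~\ref{lem:share} and the guarantee of $P_1$, the projected lead after the last active turn is at least $-4$.
By typicality, $M_T=\mu T\delta_T+o(1)$. Let $J$ be the sum of $f_n$ over the mispriced turns.
Summing over the active turns and using Lemma~\ref{lem:c},
\begin{equation}\label{eq:sum}
 \mu T\delta_T\ge\sum_n\frac{\E[I_n\pi_nc_n]}{n\mu}+\frac{\E J}{8}-O(1).
\end{equation}
In particular $\E J=O(\Lambda)$, again by Lemma~\ref{lem:c}.

We finally remove the indicators. The mispriced turns move the balance by $O(JN_*^{-3/4})$ in total.
In the other active turns its increments are martingale differences of size $O(1/n)$, with total variance $O(1/N_*)$.
By the inequalities of Markov and Doob, the probability that some turn $n>n_{K-1}$ is inactive is
\[
 O\Big(\frac{\Lambda}{\theta N_*^{3/4}}+\frac1{\theta^2N_*}\Big)=O(\theta^2).
\]
Hence $\sum_n\E[(1-I_n)|c_n|]/n\le O(\theta)\sum_n\|c_n\|/n=O(1)$. Now \eqref{eq:sum} and Lemma~\ref{lem:gain} give the claim.
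\end{proof}

\subsection{The Limit Law}
We return to the original distribution of situations.

\begin{theorem}\label{thm:main}
Let the values be i.i.d.\ and non-constant on a finite subset of $[0,1]$, let $\alpha\in[0,1]$, and let $\rho=1+\alpha+2\kappa x/T>0$.
Then, uniformly in $x$ as $T\to\infty$,
\[
 W_T(\rho)=\Phi\Big(\frac{x-\ln T}{\sqrt{\ln T}}\Big)+o(1).
\]
\end{theorem}
\begin{proof}
Since $W_T$ is monotone and $\Phi$ is a continuous distribution function, it suffices to treat $x=\Lambda+z\sqrt\Lambda$ with $z$ fixed.

By \eqref{eq:start}, $M_T=\omega x+o(1)$ whenever $|X_T|\le T^{2/3}$.
By Proposition~\ref{prop:track}, the tracking strategy therefore guarantees $L_0\ge0$ whenever $H_T\le x-(C+1)/\omega$,
outside a set of probability $\epsilon+o(1)$.
Lemma~\ref{lem:H} gives $\liminf W_T\ge\Phi(z)-\epsilon$ for every $\epsilon>0$.

Conversely, suppose that $\limsup W_T>\Phi(z)$. By Lemma~\ref{lem:reduce}(ii) there are $\epsilon,p>0$ such that, for infinitely many $T$,
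some strategy guarantees $L_0\ge-2$ on a set of probability at least $\Phi(z+\epsilon)+2p$.
Let $B$ consist of the $N_*$-typical situations in this set with $H_T>x+\epsilon\sqrt\Lambda$.
By Lemma~\ref{lem:H}, $B$ has probability at least $p$ for large $T$. Proposition~\ref{prop:lower} and \eqref{eq:start} give
\[
 \omega x\ge\omega\,(x+\epsilon\sqrt\Lambda)-O(\Lambda^{1/4}),
\]
which is false for large $T$.
\end{proof}

For the uniform distribution on $\{0,1\}$ we have $\mu=\sigma=1/2$, so $\kappa=\sqrt2$.

\begin{corollary}
Consider the value set $\{0,1\}$, and fix $q\in(0,1)$ and $\alpha\in[0,1]$.
The infimum of the budget ratios with which $P_1$ can make at least $q\,2^T$ situations safe is
\[
 1+\alpha+\frac{2\sqrt2}{T}\Big(\ln T+\Phi^{-1}(q)\sqrt{\ln T}+o(\sqrt{\ln T})\Big).
\]
\end{corollary}

\section{Finding the Winning Probability: Opponent without Foresight}
When neither player knows the future, the natural forecast of the final lead is $L_n+n\mu\delta_n$.
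Announcing $\pi_n$ moves it by $\delta_n\xi_n$. So $P_2$ can change the variance of the outcome by steering the balance.
To neutralize this, $P_1$ prices each object so that the ratio of the forecast to its standard deviation hardly depends on the answer. Define
\[
 \bar M_n=L_n+n\mu\delta_n-\Lambda^{1/3},\qquad v_n=\sigma^2n\delta_n^2+\omega^2\ln n,\qquad z_n=\bar M_n/\sqrt{v_n}.
\]
The term $\Lambda^{1/3}$ is a reserve for the last turns.

\subsubsection*{The Hedging Strategy.}
In turn $n$, use the step
\[
 y_n=\frac{\pi_n}{(n-1)(\mu-t_n)},\qquad\text{where } t_n=\frac{\sigma^2\delta_n\bar M_n}{v_n}.
\]
Switch to the tracking strategy, with parameter $\epsilon$, at the beginning of the first turn $\tau$ in which
\[
 \text{(a) } \tau=N_*,\qquad\text{or (b) } |z_\tau|>\Lambda^2,\qquad\text{or (c) } 1+\delta_\tau<4/(\tau\mu).
\]
Before the switch, $|t_n|\le\sigma|z_n|/\sqrt n=o(1)$. So $0\le y_n\le2/(n\mu)$, and the step is affordable by Lemma~\ref{lem:step}.

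For $0<\gamma<1/2$, let $F_\gamma$ be the distribution function with density proportional to $\exp(-z^2/2+\gamma z+\gamma z|z|/2)$.
It converges uniformly to $\Phi$ as $\gamma\to0$.

\begin{lemma}\label{lem:hedge}
For fixed $\gamma$, we have $\E F_\gamma(z_\tau)\ge F_\gamma(z_T)-o(1)$, uniformly over opponents without foresight.
\end{lemma}
\begin{proof}
Consider a turn $n$ before the switch, and omit the index $n$. Note that $v\ge\omega^2\ln N_*\to\infty$. Put
\[
 \nu=\frac{\sigma|\delta|}{\sqrt v}\le n^{-1/2},\qquad q=(n-1)yg=\frac{\pi g}{\mu-t},\qquad
 D=-\frac{2\sigma^2\delta q}{v}=O\Big(\frac{\nu}{\sqrt v}\Big).
\]
Substituting $\delta_{n-1}=\delta-yg$ into the definitions gives the exact identities
\[
 \bar M_{n-1}=\bar M+\delta\xi-tq=\bar M\,(1+D/2)+\delta\xi,\qquad v_{n-1}=v\,(1+D+Q),
\]
where $vQ=-\sigma^2\delta^2+\sigma^2q^2/(n-1)+\omega^2\ln(1-1/n)$.
For either answer of $P_2$ we have $q^2=\pi^2/\mu^2+O(|\delta|+|t|)$. Since $|\delta|/v=O(n^{-1/2})$ and $\omega^2=\sigma^2s^2/\mu^2$,
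\[
 Q=-\nu^2+\frac{\sigma^2(\pi^2-s^2)}{\mu^2nv}+O(\Lambda^2n^{-3/2})=O(1/n).
\]
We now expand $z_{n-1}=\big(z(1+D/2)+\delta\xi/\sqrt v\big)(1+D+Q)^{-1/2}$. The two terms $\pm zD/2$ cancel, and we are left with
\[
 z_{n-1}-z=\frac{\delta\xi}{\sqrt v}-\frac{zQ}{2}+O\Big(\frac{(1+|z|)\nu^2}{\sqrt v}\Big)+O(\Lambda^2n^{-3/2}).
\]
In particular $z_{n-1}-z=\delta\xi/\sqrt v+O(\Lambda^2/n)=O(n^{-1/2})$.
As $P_2$ has no foresight, $\pi$ is independent of the play before turn $n$. Conditionally on that play,
\begin{align*}
 \E[z_{n-1}-z]&=z\nu^2/2+O\big((1+|z|)\nu^2/\sqrt v\big)+O(\Lambda^2n^{-3/2}),\\
 \E[(z_{n-1}-z)^2]&=\nu^2+O(\Lambda^2n^{-3/2}).
\end{align*}
The function $F=F_\gamma$ satisfies $F''+zF'=\gamma(1+|z|)F'$. Its first two derivatives are bounded, and $F''$ is Lipschitz. Taylor's formula gives
\[
 \E F(z_{n-1})-F(z)\ge\nu^2(1+|z|)F'(z)\Big(\frac\gamma2-O(v^{-1/2})\Big)-O(\Lambda^2n^{-3/2}).
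\]
The first term on the right is nonnegative for large $T$. The second sums over $n>N_*$ to $o(1)$.
\end{proof}

\begin{lemma}\label{lem:finish}
Given the play before turn $\tau$, the probability that $L_0\ge3$ is at least $\Phi(z_\tau)-\epsilon-o(1)$, uniformly over that play.
\end{lemma}
\begin{proof}
The last $\tau$ values are independent of the earlier play. Let $Z'$ be an independent standard normal variable, and put
\[
 Z=\big(\delta_\tau X_\tau+\omega\sqrt{\ln\tau}\,Z'\big)/\sqrt{v_\tau}.
\]
Adding an independent variable does not increase Kolmogorov distance.
So by the Berry--Esseen theorem, $Z$ is within distance $O(\tau^{-1/2})=o(1)$ of the standard normal law.
We have $M_\tau=\bar M_\tau+\Lambda^{1/3}+\delta_\tau X_\tau$.
By Proposition~\ref{prop:track} and Lemma~\ref{lem:H}, with probability at least $1-\epsilon-o(1)$,
\[
 L_0\ge\sqrt{v_\tau}\,(z_\tau+Z)+\Lambda^{1/3}-3\omega\ln\tau .
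\]
In case (a), $\ln\tau=O(\Lambda^{1/4})$, so the right side is at least $3$ whenever $z_\tau+Z\ge0$.
In case (b), either $\Phi(z_\tau)=o(1)$, or $z_\tau>\Lambda^2$ and the right side is at least $3$ whenever $Z\ge-\Lambda^2/2$.
In case (c), $v_\tau\ge\sigma^2\tau/4$, so it suffices that $z_\tau+Z\ge3\omega\ln\tau/\sqrt{v_\tau}$, and this bound is $o(1)$.
The lemma follows in each case.
\end{proof}

\begin{theorem}\label{thm:online}
Under the assumptions of Theorem~\ref{thm:main}, uniformly in $x$ as $T\to\infty$,
\[
 V_T(\rho)=\Phi\Big(\frac{x}{\sqrt{\ln T}}\Big)+o(1).
\]
\end{theorem}
\begin{proof}
By monotonicity, it suffices to treat $x=z\sqrt\Lambda$ with $z$ fixed. Then $z_T\to z$ by \eqref{eq:start}.
Apply Lemmas~\ref{lem:hedge} and~\ref{lem:finish}, and let $\gamma$ and $\epsilon$ tend to $0$.
This shows that $P_1$ can reach $L_0\ge3$ with probability at least $\Phi(z)-o(1)$.

For the converse, $P_2$ runs the same strategy in an imaginary game in which she is the one who posts prices.
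Suppose that her imaginary price is $r'$ and the real price is $r$.
If $r\le r'$, she buys, and imagines that $P_1$ has declined. Otherwise she declines, and imagines that $P_1$ has bought for $r'$.
Her imaginary budget never exceeds her real one, and the imaginary budget of $P_1$ is never below the real one.
So all moves are legal in both games, and both games allocate the objects in the same way.
The imaginary game starts from balance $-\delta_T$, and in it $P_1$ has no foresight.
Hence $P_2$ reaches $L_0\le-3$ with probability at least $\Phi(-z)-o(1)$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

For example, at $x=c\ln T$ with $0<c<1$ fixed, we have $V_T\to1$ and $W_T\to0$. In this range, foresight alone decides the contest.

\section{Counting the Lost Situations: Fixed Budget Ratio}
We now return to the original contest, with $\alpha=0$ and value set $\{0,1\}$.
By Theorem~\ref{thm:main}, any fixed ratio $\rho>1$ makes almost all situations safe. Here we count the exceptions.

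We use two results of \cite[Section~3.1]{CCH}. Call a turn \emph{valued} if its value is $1$.
\begin{itemize}
\item Suppose that $P_1$ needs the ratio $w$ after winning a valued turn, and $l\ge w$ after losing it. Then before the turn she needs
\begin{equation}\label{eq:rec}
 \min_{0\le r\le1}\max\{r+w,\,(1-r)\,l\}=\frac{1+w}{1+1/l},
\end{equation}
which is read as $1+w$ when $l=\infty$.
\item With lead $d\ge0$, the ratio she needs in order never to fall behind during the next $2i+d-1$ valued turns is
$m_{i,i+d}=i(d+3)/((d+1)(i+d+2))$. This increases to $(d+3)/(d+1)$ as $i\to\infty$.
\end{itemize}
Let $S_i$ now denote a sum of $i$ independent fair signs, write $t_+=\max\{t,0\}$, and define
\[
 \rho_k=\frac{\E(S_{2k}+3)_+}{\E(S_{2k}+1)_+}.
\]
Thus $\rho_0=3$, $\rho_1=12/5$ and $\rho_2=49/23$.
The numerator exceeds the denominator by at most $2$, and the denominator tends to infinity, so $\rho_k\to1$.

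\begin{lemma}\label{lem:grace}
Let $\rho_{k,N}$ be the ratio that $P_1$ needs in order not to be behind after $j$ valued turns, for every $j$ with $2k\le j\le N$.
Then $\rho_{k,N}$ increases to $\rho_k$ as $N\to\infty$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq:rec} is monotone and continuous, so we may work with the limits as $N\to\infty$.
Let $Z_i(d)=\E(S_i+d+2)_+$, so that $2Z_{i+1}(d)=Z_i(d+1)+Z_i(d-1)$.
We claim that with lead $d$ after $2k-i$ valued turns, the limiting ratio is $Z_i(d+1)/Z_i(d-1)$, read as $\infty$ when the denominator is $0$.

For $i=0$ the lead is even, and the claim is the second result above.
For the step from $i$ to $i+1$, suppose first that $Z_i(d)>0$.
We apply \eqref{eq:rec} with $w=Z_i(d+2)/Z_i(d)$ and $l=Z_i(d)/Z_i(d-2)$; here $w\le l$ because a larger lead never hurts. The result is
\[
 \frac{Z_i(d+2)+Z_i(d)}{Z_i(d)+Z_i(d-2)}=\frac{Z_{i+1}(d+1)}{Z_{i+1}(d-1)}.
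\]
If $Z_i(d)=0$, then $w=\infty$ and $Z_{i+1}(d-1)=0$, so the claim holds again. Taking $i=2k$ and $d=0$ gives $\rho_k$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Consider first-price auctions with value set $\{0,1\}$. Fix $\rho\in(1,3)$, and let $k\ge1$ be the least integer with $\rho_k\le\rho$.
Then the least number of lost situations, over all strategies of $P_1$, is $\Theta(T^{2k-1})$, with constants depending on $\rho$.
\end{theorem}
\begin{proof}
Since $\rho\ge\rho_{k,T}$, player $P_1$ can make all situations with at least $2k$ valued turns safe. There are $O(T^{2k-1})$ other situations.

Conversely, since $\rho<\rho_{k-1}$, there is a constant $N\ge2k-1$ with $\rho<\rho_{k-1,N}$.
Fix a strategy of $P_1$ and a situation with exactly $N$ valued turns.
Bidding $0$ in the other turns, $P_2$ can put $P_1$ behind after $j$ valued turns, for some $j$ with $2k-2\le j\le N$.
We may take $j\ge2k-1$, because a deficit after an even number of valued turns is at least $2$ and survives one more turn.
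Now replace all values after the $j$th valued turn by $0$. The play up to that turn is unchanged, so the new situation is lost.
Each lost situation arises in this way from at most $T^{N-2k+1}$ situations.
Hence at least $\binom TN/T^{N-2k+1}=\Omega(T^{2k-1})$ situations are lost.
\end{proof}

\section{Conclusions and Future Work}
For i.i.d.\ values on a finite set, we have found the limiting probability with which a moderate budget wins a long multi-battle contest,
both with and without foresight for the opponent.
The two answers are the same Gaussian curve, shifted by $2\kappa\ln T/T$ in the budget ratio.
The worst-case ratios $3$ and $4$ are therefore caused by a vanishing fraction of the situations.

Our limit theorems do not determine the optimal strategy for a given finite $T$, and they say little about the tails.
At $x=c\ln T$, a heuristic calculation suggests that $W_T$ for $0<c<1$, and $1-W_T$ for $c>1$, behave like $T^{-(c-1)^2/2+o(1)}$.
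We have not proved this.
It would also be interesting to know whether private randomization helps $P_1$ against an opponent with foresight,
and what foresight is worth when the values are dependent.

\end{document}
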